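\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\TSP}{\operatorname{TSP}}
\newcommand{\CT}{\mathrm{CT}}

\title{\bf Asymptotically Optimal Multi-Vehicle Routing\\
with Multiple Classes of Demands in Heavy Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ vehicles that serve $m$ classes of Poisson demands in a bounded
planar region, with a convex combination of the mean class delays as the cost.
For uniformly located demands, Pavone, Smith, Bullo and Frazzoli gave a policy
within a factor $2m^2$ of the optimum in heavy load. We reduce this factor to
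$1$, for every $m$ and $n$, and we allow each class its own bounded spatial
density. We assume that the class proportions stay fixed, and the second moments
of the service times stay bounded, as the load tends to one. We first bound the
cost of every causal policy from below by means of a finite dynamic program. We
then turn the solution of that program into a routing policy that matches the
bound. This determines the leading term of the optimal cost, as a limit with
explicit error bounds, and the whole limiting region of achievable delays. A
factor $1+\varepsilon$ needs only finitely many lookup tables. They are very
large, but their size depends only on $\varepsilon$, the highest priority level
and the bound on the densities.
\end{abstract}

\section{Introduction}

Suppose that $n$ vehicles of speed $v$ serve demands that appear at random times
and places in a planar region $\env$. A demand belongs to one of $m$ classes,
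and it leaves once a vehicle has reached it and performed a random amount of
on-site work. Writing $D_\alpha$ for the mean delay of class $\alpha$, we seek a
routing policy that minimizes
\[
c_1D_1+\cdots+c_mD_m
\]
for given positive coefficients. This is dynamic vehicle routing with priority
classes, as formulated by Pavone, Smith, Bullo and Frazzoli~\cite{PSBF}. We
study it in heavy load, where the fraction $\varrho$ of time spent on site tends
to one.

For a single server that does not travel, Coffman and Mitrani~\cite{CM}
described the achievable mean delays exactly. The spatial problem with one class
is the dynamic traveling repairperson problem of Bertsimas and van
Ryzin~\cite{BvR91,BvR93a,BvR93b}, whose optimal delay has order
$(1-\varrho)^{-2}$. Later work on one class treats adaptive
policies~\cite{PFB}, moderate loads~\cite{Bot} and flexible service
locations~\cite{CCY}.

For two classes and one vehicle, a heavy-load factor of $12$ was obtained
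in~\cite{SPBF08}. The Separate Queues (SQ) policy of~\cite{PSBF}, which tours one
class at a time, has the factor $2m^2$ for all $m$ and $n$. The journal
version~\cite{SPBF10} adds queue merging and a heuristic improvement, but its
worst-case factor is again $2m^2$, and we know of no better one in the
literature. The authors of~\cite{PSBF} ask for a stronger lower bound and for an
extension to class-dependent densities.

Our main result, Theorem~\ref{thm:main}, replaces $2m^2$ by $1$. It holds for
bounded class-dependent densities, fixed class proportions and service times
with bounded second moments. Under these assumptions the optimal cost satisfies
\[
D^*\sim\frac{4G^3}{27}\,\frac{\Lambda}{n^2v^2(1-\varrho)^2},
\]
where $\Lambda$ is the total arrival rate and $G$ is approximated, with explicit
error bounds, by finite dynamic programs. A policy that we call the Cell Table
policy attains this value. We also determine the limiting region of achievable
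delays, and we reduce general densities to the uniform case by an integral
formula. We do not obtain $G$ in closed form, and the tables used by the policy
are too large for practical use.

The method is to put a price on travel and to cut the region into small cells. A
patching argument in the manner of Karp~\cite{Karp} shows that any policy, with
any number of vehicles, induces a control rule in every cell at almost no extra
cost. As in approximation schemes for the static tour problem~\cite{Arora},
locations are rounded to a grid. A cell then needs to remember only the total
priority waiting at each grid point, and this total can be capped without loss.
One finite library of tables therefore covers every number of classes. To
execute the tables we stagger the cells in time, which makes the workload of the
vehicles nearly constant.

Section~\ref{sec:background} sets up the model and the dynamic program.
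Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:policy}
defines and analyzes the policy. Section~\ref{sec:discussion} derives the
consequences. One queueing estimate is deferred to the Appendix.

\section{Background and Problem Statement}\label{sec:background}

We collect the facts about tours that we need, state the routing problem, and
introduce the finite problem on which both bounds rest.

\subsection{The Euclidean Traveling Salesperson Problem}

Let $\TSP(Q)$ be the length of a shortest closed tour through a finite set
$Q\subset\R^2$. Deleting a point does not increase it, and adding a point at
distance $d$ from $Q$ increases it by at most $2d$. Doubling a spanning tree
shows that the $J\times J$ integer grid has a tour of length at most $2J^2$. The
following is a form of Karp's partitioning estimate~\cite{Karp}.

\begin{lemma}[Patching]\label{lem:patch}
Divide $[0,1]^2$ into $N^2$ equal square cells, and let $o_C$ be the lower left
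corner of cell $C$. If a finite set $Q$ lies on $n$ polygonal paths in $[0,1]^2$
of total length $\ell$, then
\[
\sum_C\TSP\big((Q\cap C)\cup\{o_C\}\big)\le\ell+\sqrt2\,(n+1)+6N .
\]
\end{lemma}

\begin{proof}
Join the paths and the point $(0,0)$ into a closed polygon of length at most
$\ell+\sqrt2(n+1)$. Each maximal arc of this polygon in the interior of $C$ has
both ends on the boundary of $C$. These ends cut the boundary into an even number
of pieces, possibly of length zero. Take the arcs, the whole boundary, and a
second copy of the shorter of the two alternating families of pieces. The
resulting graph is connected, has even degrees, and contains $Q\cap C$ and $o_C$.
Its Euler tour exceeds the length of the arcs by at most $6/N$. Now sum over $C$.
\end{proof}

\subsection{Problem Statement}\label{sec:problem}

Choose the unit of length so that $\env\subset[0,1]^2$. Demands of class
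$\alpha\in\{1,\dots,m\}$ form a Poisson process of rate $\lambda_\alpha>0$. Their
locations have a density $f_\alpha\le F$ supported in $\env$. Their on-site
service times have mean $\bar s_\alpha$ and second moment at most $s_0^2$. All
arrival processes, locations and service times are independent. The model
of~\cite{PSBF} is the case $f_\alpha=1/|\env|$ on $\env$. That paper states only
that service times have finite means. We add second moments, without which even
the nonpreemptive $M/G/1$ queue has infinite mean delay.

The $n$ vehicles move in $[0,1]^2$ at speed at most $v$ and stand still while
serving. (Projecting their trajectories keeps them in the convex hull of $\env$
at no cost.) Put
\[
\Lambda=\sum_\alpha\lambda_\alpha,\qquad
\varrho=\frac1n\sum_\alpha\lambda_\alpha\bar s_\alpha<1,\qquad
b=nv(1-\varrho).
\]
Thus $b$ is the distance per unit time that the fleet can afford to travel. Given
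$c_\alpha>0$ with $\sum_\alpha c_\alpha=1$, the \emph{priority} of class $\alpha$
is $h_\alpha=c_\alpha\Lambda/\lambda_\alpha$, as in~\cite{PSBF}. We label the
classes so that $h_1\ge\dots\ge h_m$.

The system starts empty. A policy is \emph{causal} if its actions up to time $t$
depend only on the demands that have arrived by then and on independent
randomization. With $D_\alpha(i)$ the time from arrival to service completion of
the $i$th $\alpha$-demand, let
\[
D_\alpha(P)=\limsup_{M\to\infty}\frac1M\sum_{i=1}^M\E D_\alpha(i).
\]
\begin{quote}
\textbf{Problem Statement:} Let $D(P)=\sum_\alpha c_\alpha D_\alpha(P)$, and let
$D^*$ be its infimum over all causal policies. Find, for each load, a policy $P$
such that $D(P)/D^*\to1$ in heavy load.
\end{quote}
By \emph{heavy load} we mean $\varrho\to1^-$ with $m$, $n$, $v$, $s_0$ and all
$c_\alpha$, $f_\alpha$ and $\lambda_\alpha/\Lambda$ fixed. The service-time
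distributions may vary, and so may $\Lambda$, within a fixed interval
$[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$.

The infimum in~\cite{PSBF} is over stationary policies that are \emph{stable},
meaning that the expected number of outstanding demands is bounded in time, and
it uses $\lim_i\E D_\alpha(i)$. Our policy is stable, these limits exist for it,
and it is stationary once a cyclic clock is counted in its state. Our results
therefore hold with either definition of $D^*$.

\subsection{The Cell Problem}\label{sec:cell}

Fix an integer $k\ge5$, the \emph{resolution}, and put
\[
J=k^3,\qquad S=\{0,\dots,J-1\}^2,\qquad \mathcal W=\{0,1/J,2/J,\dots,3J\}.
\]
Each \emph{site} $u\in S$ carries a weight $w_u\in\mathcal W$, initially zero. A
\emph{period} consists of $J$ steps, each with two parts.
\begin{enumerate}
\item Every site $u$ receives an independent increment $\xi_u$ with law $q_u$ on
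$\mathcal W$, and $w_u$ becomes $\min\{3J,w_u+\xi_u\}$. We denote the new weight
vector by $w\oplus\xi$.
\item The controller chooses $A\subset S$. It pays the travel cost
$\TSP(A\cup\{0\})$ and the holding cost $\sum_{u\notin A}w_u$. The weights on $A$
are reset to zero, giving a vector $w^A$. In step $J$ it must choose $A=S$.
\end{enumerate}
Let $L$ and $H$ be the total travel and holding costs of the period, each divided
by $kJ^2$. The \emph{value} of the problem is the least possible $\E(L+H)$. By
backward induction it equals $\E V_1(\xi)/(kJ^2)$, where $V_J=\TSP(S)$ and
\begin{equation}\label{eq:bellman}
V_j(w)=\min_{A\subset S}\Big\{\TSP(A\cup\{0\})+\sum_{u\notin A}w_u
+\E V_{j+1}(w^A\oplus\xi)\Big\}.
\end{equation}
The same induction shows that side information independent of future increments
does not lower the value. A \emph{table} is a map $(j,w)\mapsto A$ with $A=S$ for
$j=J$. It is \emph{optimal} if it always selects a minimizer
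in~\eqref{eq:bellman}. Let $g_k(q)$ be the value when every site has the law $q$,
and let $\|\cdot\|$ denote total variation distance.

\begin{lemma}[Properties of tables]\label{lem:table}
\begin{enumerate}
\item[(a)] An optimal table selects every site of weight $3J$.
\item[(b)] If the laws $q_u$ are replaced by $q'_u$, then the value changes by at
most $J^3\sum_u\|q_u-q'_u\|$. So do $\E L$ and $\E H$ under any fixed table.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction each $V_j$ is nondecreasing in $w$. Adding a site of weight $3J$ to
$A$ costs at most $2\sqrt2J<3J$ in travel, saves $3J$ in holding, and does not
increase the last term of~\eqref{eq:bellman}. This proves (a). Under any table,
$0\le L+H\le(2J^3+3J^4)/(kJ^2)\le J^2$. The joint law of the increments of a
period changes by at most $J\sum_u\|q_u-q_u'\|$, and (b) follows.
\end{proof}

The \emph{library} of resolution $k$ holds one optimal table for each common site
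law $q$ whose probabilities are multiples of $J^{-9}$. Every law on $\mathcal W$
is within $3J^2\cdot J^{-9}\le J^{-6}$ of such a \emph{library law}. There are at
most $(J^9+1)^{3J^2}$ library laws and $(3J^2+1)^{J^2}$ weight vectors. Hence
\eqref{eq:bellman} computes the library in $2^{O(k^6\log k)}$ operations on real
numbers. It does not depend on any data of the routing problem.

\subsection{Cells in the Environment}\label{sec:embed}

Give an $\alpha$-demand the \emph{weight} $\hat h_\alpha=\lceil Jh_\alpha\rceil/J$.
For $z\in\R^m_{\ge0}$, let $q(z)$ be the law of
$\min\{3J,\sum_\alpha\hat h_\alpha M_\alpha\}$, where the $M_\alpha$ are
independent Poisson variables with means $z_\alpha/J$. Coupling these variables
gives
\begin{equation}\label{eq:tv}
\|q(z)-q(z')\|\le|z-z'|_1/J .
\end{equation}
Let $\mu(x)$ be the vector with entries $\lambda_\alpha f_\alpha(x)/\Lambda$, and
define
\begin{equation}\label{eq:Gk}
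G_k=\int_{[0,1]^2}g_k\big(q(\mu(x))\big)\,dx .
\end{equation}
For demands uniform on the square, $G_k$ is the value of a single cell problem.

Divide the square into $N_0^2$ equal square \emph{blocks}. We choose
$N_0=N_0(k)$ so that every $f_\alpha$ is within $J^{-5}$ in $L^1$ of its
blockwise average. This is possible for any densities, and $N_0=1$ suffices for
demands uniform on the square. Assign to each block a library law within $J^{-6}$
of $q(\bar\mu)$, where $\bar\mu$ is the average of $\mu$ over the block, together
with the table of that law. Let $\hat L$ and $\hat H$ be the averages over the
blocks of $\E L$ and $\E H$ under the assigned laws and tables.

For a multiple $N$ of $N_0$, divide the square into $N^2$ equal \emph{cells}.
Divide each cell into $J^2$ equal subsquares, and identify their lower left
corners with the sites $S$. Distances in the cell problem are then measured in
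\emph{grid units} of length $1/(NJ)$. A demand belongs to the site of its
subsquare, which is at most $\sqrt2$ grid units away. Divide time into
\emph{rounds} of length
\[
\Delta=N^2J/\Lambda .
\]
The weight arriving at a site in one round, capped at $3J$, has the law $q(z)$,
where $z$ is the average of $\mu$ over the subsquare. Thus the actual arrivals to
a cell during $J$ consecutive rounds form an instance of the cell problem, with
one step at the end of each round.

\begin{lemma}[Discretization errors]\label{lem:errors}
We have $\hat L+\hat H\le G_k+1/(2k)$. Under the actual arrivals, for every
multiple $N$ of $N_0$:
\begin{enumerate}
\item[(a)] the average over the cells of the value is at least $G_k-1/k$;
\item[(b)] if each cell uses the table of its block, the averages over the cells
of $\E L$ and $\E H$ are at most $\hat L+1/(2k)$ and $\hat H+1/(2k)$.
\end{enumerate}
\end{lemma}

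\begin{proof}
We have $\int|\mu-\bar\mu|_1\le J^{-5}$. By~\eqref{eq:tv}, the distance from
$q(\mu(x))$ to the library law of its block is at most $2J^{-6}$ on average over
$x$. By Jensen's inequality the same holds for the actual site laws, on average
over all sites. By Lemma~\ref{lem:table}(b), passing from either family of laws
to the library laws changes each average by at most
$J^5\cdot2J^{-6}\le1/(2k)$. Under the library laws the average value is
$\hat L+\hat H$. All the claims follow.
\end{proof}

Both of our bounds hold as soon as
\begin{equation}\label{eq:heavy}
k^{12}N_0\,(1-\varrho)\le\eta ,
\end{equation}
where $\eta>0$ depends only on $n$, $v$, $F$, $s_0$, $\Lambda_{\min}$ and
$\Lambda_{\max}$. To specify it, put $t_0=s_0+4/v$ and $y=3FJ^2t_0$. We take
$\eta$ so small that \eqref{eq:heavy} implies
\begin{equation}\label{eq:c1}
\Lambda/b\ge3J(N_0+n+1)
\end{equation}
and, for every $N\ge8\Lambda/(Jb)$,
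\begin{equation}\label{eq:c2}
\frac yJ\le\frac N{nv},\qquad \frac{4NJ}v<\Delta,\qquad
\frac{nvNy^2}2+Ny\sqrt J+y\le\Delta .
\end{equation}
This is possible because \eqref{eq:heavy} gives
$\Lambda/b\ge\Lambda_{\min}N_0J^4/(nv\eta)$, while \eqref{eq:c2} holds once $N$
exceeds a constant times $J^3$.

\section{Lower Bound in Heavy Load}\label{sec:lower}

We prove two lower bounds. The first will turn out to be asymptotically exact.
The second is crude but explicit, and it converts additive errors into relative
ones. Both start from the travel budget, as in~\cite{BvR91,PSBF}.

For a horizon $T$, call the first $\lfloor\lambda_\alpha T\rfloor$ demands of
each class $\alpha$ \emph{early}. Under a policy of finite cost, the early
$\alpha$-demands have expected total delay at most
$\lambda_\alpha D_\alpha(P)T+o(T)$. The expected number of other demands arriving
by time $T$ is $O(\sqrt T)$.

\begin{lemma}[Travel budget]\label{lem:budget}
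If $D(P)<\infty$, then the expected number of $\alpha$-demands completed in
$[0,T]$ is $\lambda_\alpha T-o(T)$, and the expected distance traveled by the
fleet in $[0,T]$ is at most $bT+o(T)$.
\end{lemma}

\begin{proof}
An early demand that is unfinished at time $T$ either arrives after $T-\sqrt T$
or has delay at least $\sqrt T$. By the Poisson variance and Markov's inequality,
the expected number of such demands is $O(\sqrt T)$. By the Cauchy--Schwarz
inequality, their expected total service time is $O(T^{3/4})$. So the vehicles
spend an expected time of at least $n\varrho T-o(T)$ on site during $[0,T]$.
\end{proof}

\begin{theorem}[Heavy load lower bound]\label{thm:lower}
Under~\eqref{eq:heavy}, every causal policy $P$ satisfies
\begin{equation}\label{eq:lower}
D(P)\ge\frac{4\Lambda}{27b^2}\Big(G_k-\frac{16}k\Big)^3 .
\end{equation}
\end{theorem}

\begin{proof}
Assume $D(P)<\infty$. Let $N\ge2(n+1)$ be a multiple of $N_0$, and put $a=k^2N$.
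Consider $p$ consecutive periods, so that $T=pJ\Delta$ and $\Lambda T=pN^2J^2$.

In each cell and period, control the cell problem as follows. In step $j<J$,
select the sites at which $P$ completed a service during the round just ended. In
step $J$, select all sites. This rule does not use future arrivals. By
Lemma~\ref{lem:errors}(a), its expected cost, summed over all cells and periods,
is at least
\begin{equation}\label{eq:sumlower}
pN^2\cdot kJ^2\,(G_k-1/k)=k\Lambda T\,(G_k-1/k).
\end{equation}
We now bound the same cost from above.

\emph{Holding.} The weight of a demand is removed no later than the end of the
round in which $P$ completes it. A demand with delay $d$ is therefore charged in
at most $\min\{J,\,d/\Delta+1\}$ steps. Since $\hat h_\alpha\le h_\alpha+1/J$, it
contributes at most $h_\alpha(d/\Delta+1)+1$. We use this bound for early demands
and the bound $J\hat h_\alpha$ for the others. As
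$\lambda_\alpha h_\alpha=\Lambda c_\alpha$, the expected holding cost is at most
\[
\Lambda T\,\big(D(P)/\Delta+2\big)+o(T).
\]

\emph{Travel.} In one round, the completion points lie on $n$ polygonal paths
whose total length is at most the distance traveled in that round. Apply
Lemma~\ref{lem:patch}, and then replace each completion point by its site, at a
cost of at most $2\sqrt2$ grid units. The last step of a period costs at most
$2J^2$ per cell. By Lemma~\ref{lem:budget}, the expected travel cost in grid
units is at most
\begin{multline*}
NJ\,bT+pJ\cdot NJ\big(\sqrt2(n+1)+6N\big)+2\sqrt2\,\Lambda T+2pN^2J^2+o(T)\\
\le NJ\,bT+12\Lambda T+o(T).
\end{multline*}

Add the two bounds, compare with~\eqref{eq:sumlower}, divide by $k\Lambda T$ and
let $p\to\infty$. Since $k\Delta=a^2/\Lambda$ and $NJ=ka$, we obtain
\begin{equation}\label{eq:lagrange}
\frac{\Lambda D(P)}{a^2}+\frac{ab}\Lambda\ \ge\ \Gamma:=G_k-\frac{15}k .
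\end{equation}

It remains to choose $N$. We may assume $\Gamma>1/k$, since otherwise
\eqref{eq:lower} is trivial. Take the largest multiple $N$ of $N_0$ for which
$a\le2\Gamma\Lambda/(3b)$. By~\eqref{eq:c1} we have $N\ge2(n+1)$, as required,
and
\[
a\ge\frac{2\Gamma\Lambda}{3b}-k^2N_0\ge\frac{2\Lambda}{3b}\Big(\Gamma-\frac1k\Big).
\]
Now \eqref{eq:lagrange} gives $D(P)\ge a^2\Gamma/(3\Lambda)$, which
implies~\eqref{eq:lower}.
\end{proof}

The second bound follows the nearest-neighbor approach of~\cite{BvR91} and the
summation over nested sets of classes in~\cite{PSBF}. Its constant is poor. We
include a proof so that it covers all causal policies and bounded densities.

\begin{lemma}[Explicit bound for all loads]\label{lem:crude}
Every causal policy satisfies
\[
D(P)\ge\frac{\Lambda}{2048\pi Fh_1b^2}-\frac{nh_1}{2\Lambda}.
\]
\end{lemma}

\begin{proof}
Assume $D(P)<\infty$. Fix a nonempty set $I$ of classes and consider only their
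demands. Define
\[
\lambda_I=\sum_{\alpha\in I}\lambda_\alpha,\quad
D_I=\sum_{\alpha\in I}\frac{\lambda_\alpha}{\lambda_I}D_\alpha(P),\quad
\tau=8D_I+\frac{4n}{\lambda_I},\quad
\delta^2=\frac1{16\pi F\lambda_I\tau}.
\]
Form all pairs of demands completed consecutively by the same vehicle in $[0,T]$.
Their expected number is $\lambda_IT-o(T)$. We discard three kinds of pairs.
\begin{enumerate}
\item Pairs with a member whose delay exceeds $\tau$. Their expected number is at
most $2\lambda_ITD_I/\tau+o(T)$.
\item Pairs whose completion times differ by more than $\tau$. There are at most
$nT/\tau$ of these.
\item Remaining pairs at distance less than $\delta$. Their arrival times differ
by at most $2\tau$. The expected number of such pairs of Poisson arrivals is at
most $\lambda_IT\cdot4\tau\lambda_IF\pi\delta^2$.
\end{enumerate}
Each count is at most $\lambda_IT/4+o(T)$, and each surviving pair requires a
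trip of length at least $\delta$. Lemma~\ref{lem:budget} gives
$b\ge\lambda_I\delta/4$, that is,
\[
\lambda_ID_I\ge\frac{\lambda_I^2}{2048\pi Fb^2}-\frac n2 .
\]
Take $I(t)=\{\alpha:h_\alpha>t\}$ and integrate over $0\le t<h_1$. We have
$\int\lambda_{I(t)}D_{I(t)}\,dt=\Lambda D(P)$ and
$\int\lambda_{I(t)}\,dt=\Lambda$. The Cauchy--Schwarz inequality gives
$\int\lambda_{I(t)}^2\,dt\ge\Lambda^2/h_1$, and the lemma follows.
\end{proof}

\section{Cell Table Policy}\label{sec:policy}

In the Cell Table policy $\CT_k$, every cell runs its table on a fixed clock,
wherever the vehicles may be. When the table selects a site, the demands held
there are \emph{released} to a vehicle and no longer count toward the weight of
the site. A \emph{visit} to a cell follows a shortest tour through the selected
sites, starting and ending at $o_C$. At each selected site the vehicle makes a
round trip to each demand released there in that step and serves it. The
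\emph{work} of a cell in a round is the duration of this visit plus an allowance
of $2/(Nv)$ for moving between cells.

\medskip
\noindent\textbf{Algorithm 1: Cell Table ($\CT_k$) Policy.}
\emph{Assumes:} a resolution $k\ge5$ satisfying~\eqref{eq:heavy}, and the block
tables of Section~\ref{sec:embed}.
\begin{enumerate}
\item Let $N$ be the least multiple of $N_0$ such that
$k^2N\ge\Lambda(\hat L+8/k)/b$.
\item List the $N^2$ cells row by row, in alternating directions. Cut the list
into $n$ consecutive \emph{regions} as in Lemma~\ref{lem:balance}, one per
vehicle. Each vehicle starts at the corner of its first cell.
\item Draw independent uniform phases $\phi_C\in\{1,\dots,J\}$, once and for all.
\item At each time $r\Delta$, $r=0,1,\dots$, cell $C$ executes step
$j\equiv r+\phi_C\pmod J$ of the table of its block and releases the demands at
the selected sites.
\item At the same time each vehicle is issued \emph{sweep} $r$. In this sweep it
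makes the corresponding visits to its cells in order, returns to its first
corner, and waits out any unused allowance.
\item Each vehicle executes its sweeps in the order issued, as early as possible.
\end{enumerate}
Consecutive corners are $1/N$ apart, so the allowances cover all travel between
cells, and the duration of a sweep is the total work of its cells. Note that
$\hat L$ does not depend on $N$. Step~1 gives $N\ge8\Lambda/(Jb)$, so
\eqref{eq:c2} applies.

\subsection{Stability Analysis of the CT Policy in Heavy Load}

Fix one period of a cell $C$. Every demand arriving in it is released within it.
Its tours and allowances amount to at most $2J^3+2J^2$ grid units, which take
time at most $4J^2/v$. So the total work of the period is at most
\[
Y_C:=J^2t_0+\sum_i(s_i+4/v),
\]
where $i$ runs over the demands of that cell and period and $s_i$ is the service
time of $i$. Let $\Theta_C$ be the sum of their priorities. Their number is
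Poisson with mean at most $FJ^2$, and each term $s_i+4/v$ has $L^2$ norm at most
$t_0$. Hence
\begin{equation}\label{eq:moments}
(\E Y_C^2)^{1/2}\le t_0(J^2+FJ^2+1)\le y,\qquad
\E[\Theta_CY_C]\le\E\Theta_C\,(\E Y_C+t_0)\le y\,\E\Theta_C .
\end{equation}
The second estimate uses the covariance formula for compound Poisson sums.

\begin{lemma}[Load balance]\label{lem:balance}
Let $\sigma=N/(nv)$. The list of cells can be cut so that the expected work of
every region, averaged over the $J$ steps of a period, is at most
$\Delta-\sigma$ per round.
\end{lemma}

\begin{proof}
On average $\Lambda\Delta=N^2J$ demands are released per round. By
Lemma~\ref{lem:errors}(b), the tours, round trips and allowances of all cells
average at most
\[
N^2J\,\big(k\hat L+\tfrac12+2\sqrt2+2\big)
\]
grid units per round. This is a distance of at most $N(k\hat L+6)$. Step~1 gives
$b\Delta\ge N(k\hat L+8)$. The mean total work per round is therefore at most
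\[
n\varrho\Delta+(b\Delta-2N)/v=n(\Delta-2\sigma).
\]
One cell contributes at most $y/J\le\sigma$, by~\eqref{eq:moments}
and~\eqref{eq:c2}. Close each of the first $n-1$ regions as soon as its mean work
reaches $\Delta-2\sigma$ or the list ends, and give the remaining cells to the
last vehicle.
\end{proof}

The slack $\sigma$ is of order $N$, whereas a round has length of order $N^2$. A
table may also place most of its work in a few steps of the period. The random
phases smooth this out, so the vehicles stay close to the clock.

\begin{theorem}[Time from release to completion]\label{thm:queue}
Under~\eqref{eq:heavy}, the policy $\CT_k$ is stable, and $\E D_\alpha(i)$
converges to the steady-state mean delay of class $\alpha$. If $R_\alpha$ is the
steady-state mean time from the release of an $\alpha$-demand to its completion,
then $\sum_\alpha c_\alpha R_\alpha\le2\Delta$.
\end{theorem}

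All means here include the average over the phases. The proof is in the Appendix.

\subsection{Delay of the CT Policy in Heavy Load}

\begin{theorem}[Upper bound]\label{thm:upper}
Under~\eqref{eq:heavy},
\begin{equation}\label{eq:upper}
D(\CT_k)\le\frac{4\Lambda}{27b^2}\Big(G_k+\frac{14}k\Big)^3 .
\end{equation}
\end{theorem}

\begin{proof}
Since $c_\alpha=\lambda_\alpha h_\alpha/\Lambda$, the cost equals the expected sum
of priority times delay over the demands of one period of each cell, divided by
$\Lambda J\Delta=N^2J^2$. We split each delay into three parts.

A demand first waits for the end of the round in which it arrives. This
contributes at most $\Delta$ to the cost.

It then waits $\Delta$ for each step in which its site is not selected. By
Lemma~\ref{lem:table}(a), the weight of an unselected site is below the cap and
has not been truncated. It is therefore at least the total priority held there.
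By Lemma~\ref{lem:errors}(b), this part contributes at most
$\Delta(k\hat H+1/2)$.

The time after release contributes at most $2\Delta$, by
Theorem~\ref{thm:queue}.

Altogether $D(\CT_k)\le k\Delta(\hat H+4/k)$, and $k\Delta=(k^2N)^2/\Lambda$. By
Step~1 and~\eqref{eq:c1},
\[
k^2N\le\Lambda(\hat L+8/k)/b+k^2N_0\le\Lambda(\hat L+9/k)/b .
\]
The inequality $x_1x_2^2\le\frac4{27}(x_1+x_2)^3$ for $x_1,x_2\ge0$ now gives
\[
D(\CT_k)\le\frac\Lambda{b^2}\Big(\hat H+\frac4k\Big)\Big(\hat L+\frac9k\Big)^2
\le\frac{4\Lambda}{27b^2}\Big(\hat H+\hat L+\frac{13}k\Big)^3 .
\]
Lemma~\ref{lem:errors} completes the proof.
\end{proof}

Comparing the two bounds yields our main result.

\begin{theorem}[CT policy performance]\label{thm:main}
Consider any numbers of classes and vehicles, densities bounded by $F$, and
service times with bounded second moments. In heavy load, as defined in
Section~\ref{sec:problem}, the following hold.
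\begin{enumerate}
\item[(i)] The limit $G=\lim_kG_k$ exists, with $|G-G_k|\le16/k$ and
$G\ge\frac1{10}(Fh_1)^{-1/3}$, and
\[
\lim_{\varrho\to1^-}\frac{n^2v^2(1-\varrho)^2}{\Lambda}\,D^*=\frac{4G^3}{27}.
\]
\item[(ii)] For each fixed $k\ge5$,
\[
\limsup_{\varrho\to1^-}\frac{D(\CT_k)}{D^*}\le
\Big(1+\frac{300\,(Fh_1)^{1/3}}k\Big)^3 .
\]
\item[(iii)] One can choose $k=k(\varrho)\to\infty$ subject to~\eqref{eq:heavy},
and for every such choice
\[
\lim_{\varrho\to1^-}\frac{D(\CT_{k(\varrho)})}{D^*}=1 .
\]
For demands uniform on a square, the largest admissible $k$ gives the ratio
$1+O\big((1-\varrho)^{1/12}\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\chi=(27b^2D^*/(4\Lambda))^{1/3}$. Under~\eqref{eq:heavy},
Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:sandwich}
G_k-\frac{16}k\le\chi\le G_k+\frac{14}k,\qquad
1\le\frac{D(\CT_k)}{D^*}\le\Big(1+\frac{30}{k\chi}\Big)^3 .
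\end{equation}
Neither $G_k$ nor $N_0$ depends on the load, so for each $k$ condition
\eqref{eq:heavy} holds once $\varrho$ is close to $1$. Thus the upper and lower
limits of $\chi$ differ by at most $30/k$ for every $k$. Hence $\chi$ has a limit
$G$, and $|G-G_k|\le16/k$. Lemma~\ref{lem:crude} gives
$G^3\ge27/(8192\pi Fh_1)\ge1/(1000Fh_1)$. This proves (i), and (ii) follows
from~\eqref{eq:sandwich}.

The largest $k$ satisfying~\eqref{eq:heavy} tends to infinity with the load. When
$N_0=1$ it has order $(1-\varrho)^{-1/12}$. So (iii) also follows
from~\eqref{eq:sandwich}.
\end{proof}

By (ii), for $0<\varepsilon\le1$ the factor $1+\varepsilon$ is reached with
$k=O((Fh_1)^{1/3}/\varepsilon)$, whatever $m$, $n$ and the service times are. In
(iii) one may take $k\le(\log\frac1{1-\varrho})^{1/7}$, and the library then
costs $(1-\varrho)^{-o(1)}$ operations.

\begin{remark}[Relation to the SQ policy]
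The factor $2m^2$ in~\cite{PSBF} is measured against a lower bound that rests on
an estimate from~\cite{Xu}. Our proofs do not use that estimate.

Long tours of a single class, on which SQ is built, cannot give a factor $o(m)$.
To see this, take $m$ classes with equal rates and coefficients, uniform on the
square. All priorities equal $1$, so $G$ does not depend on $m$. Suppose that the
vehicles switch class between consecutive services at a total long-run rate of at
most $\Lambda/8$. In the proof of Lemma~\ref{lem:crude}, let $I$ contain all
classes and discard these pairs as well. Close pairs of the same class are $m$
times rarer, so $\delta$ may be replaced by $\sqrt m\,\delta$. Then
$b\ge\Lambda\sqrt m\,\delta/8$, and
$D(P)\ge m\Lambda/(8192\pi b^2)-n/(2\Lambda)$.
\end{remark}

\section{Consequences and Discussion}\label{sec:discussion}

We keep the assumptions of Theorem~\ref{thm:main} and now hold the arrival rates
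fixed. Write $\Phi(c)=\lim_{\varrho\to1^-}b^2D^*$. By~\eqref{eq:Gk}, this limit
does not involve the service-time distributions. To leading order they affect the
optimal cost only through $\varrho$.

\subsection{The Region of Achievable Delays}

The next result is a heavy-load counterpart, for traveling servers, of the region
of Coffman and Mitrani~\cite{CM}.

\begin{corollary}[Achievable delays]
Let $\mathcal K$ be the set of $d\in\R^m$ such that $c\cdot d\ge\Phi(c)$ for all
positive $c$ with $\sum_\alpha c_\alpha=1$. For any family of causal policies,
every heavy-load limit point of $(b^2D_1,\dots,b^2D_m)$ lies in $\mathcal K$.
Conversely, let $d\in\mathcal K$ and $\varepsilon>0$. For all $\varrho$ close to
$1$, some random choice among CT policies, made at time zero, achieves
$b^2D_\alpha\le d_\alpha+\varepsilon$ for every $\alpha$.
\end{corollary}

\begin{proof}
The first claim follows from the definition of $\Phi$. For the second, let
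$\mathcal K_\varrho$ be the convex hull of the vectors $(b^2D_\alpha)_\alpha$ of
all CT policies at load $\varrho$, for all $c$ and all admissible $k$, plus
$\R^m_{\ge0}$. Suppose that $d+\varepsilon\mathbf1\notin\mathcal K_\varrho$ along
a sequence $\varrho\to1^-$. Separation gives probability vectors $c^\varrho$ with
$c^\varrho\cdot z\ge c^\varrho\cdot d+\varepsilon$ for all
$z\in\mathcal K_\varrho$. Pass to a subsequence on which $c^\varrho\to c^0$.

For $0<\theta<1$ put $c=(1-\theta)c^0+\theta\mathbf1/m$. Eventually
$c\ge(1-\theta)c^\varrho$ in every coordinate. Taking for $z$ the vector of the
policy of Theorem~\ref{thm:main}(iii) for $c$, we find
\[
c\cdot d\ge\Phi(c)\ge(1-\theta)(c^0\cdot d+\varepsilon).
\]
This is false for small $\theta$.
\end{proof}

\subsection{Class-Dependent Densities}

Let $\Psi(c,\lambda)$ be the value of $\Phi$ for demands uniform on the unit
square. Extend it to coefficients of any sum by homogeneity of degree one in $c$.
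Classes with $c_\alpha=\lambda_\alpha=0$ are omitted, and $\Psi(0,0)=0$. By
Theorem~\ref{thm:main}(i), $\Psi$ is also homogeneous of degree one in $\lambda$.

\begin{corollary}[Reduction to uniform demands]
For bounded densities $f_1,\dots,f_m$,
\[
\Phi(c)=\bigg(\int_\env
\Psi\big((c_\alpha f_\alpha(x))_\alpha,\,(\lambda_\alpha f_\alpha(x))_\alpha\big)^{1/3}
\,dx\bigg)^3 .
\]
\end{corollary}

\begin{proof}
The proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper} use the normalizations
only in the form $\sum_\alpha\lambda_\alpha\le\Lambda$ and
$\sum_\alpha c_\alpha\le1$. So \eqref{eq:sandwich} remains valid with the
coefficients $c'=c/F$ and with $\Lambda'=F\Lambda$ in place of $\Lambda$. This
leaves the priorities unchanged and replaces $\mu$ by $\mu/F$. Letting
$\varrho\to1^-$ gives
\[
\bigg|\Big(\frac{27\,\Phi(c)}{4F\Lambda'}\Big)^{1/3}
-\int_{[0,1]^2} g_k\big(q(\mu(x)/F)\big)\,dx\bigg|\le\frac{16}k .
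\]
Now fix $x$, and consider uniform demands with rates $\lambda_\alpha f_\alpha(x)$
and coefficients $c'_\alpha f_\alpha(x)$. These sum to at most $\Lambda'$ and $1$.
Relative to $\Lambda'$, the priorities are again $h_\alpha$, and the function
$\mu$ of this instance is the constant $\mu(x)/F$. Writing $\Psi_x$ for the value
of $\Psi$ in the statement, we get in the same way
\[
\bigg|\Big(\frac{27\,\Psi_x}{4F\Lambda'}\Big)^{1/3}
-g_k\big(q(\mu(x)/F)\big)\bigg|\le\frac{16}k .
\]
This also holds where $\mu(x)=0$, because $g_k(q(0))\le2/k$. Integrate over $x$
and let $k\to\infty$.
\end{proof}

In the uniform model of~\cite{PSBF} the formula gives
$\Phi(c)=|\env|\,\Psi(c,\lambda)$. For one class it gives a constant times
$\lambda(\int f^{2/3})^3$, the dependence on the density found in~\cite{BvR93b}.

\section{Conclusions}

For bounded densities, fixed class proportions and bounded second moments of the
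service times, the heavy-load factor for routing with priority classes can be
lowered from $2m^2$ to $1$. One finite control problem supplies both the lower
bound and the policy. The guarantee is asymptotic, and the library grows
exponentially in a power of $Fh_1/\varepsilon$. It would be useful to reach the
factor $1+\varepsilon$ with a policy whose size does not depend on $h_1$, and to
find approximations of~\eqref{eq:bellman} that can be solved in practice. Our
policy also needs the arrival rates, densities and mean service times as inputs,
and we leave open an adaptive version.

\section*{Appendix}

The proof of Theorem~\ref{thm:queue} uses two standard results.
\begin{itemize}
\item \emph{Kingman's bound}~\cite{Kingman}. A random walk started at $0$, whose
i.i.d.\ steps have mean $-\sigma<0$ and variance $\nu$, has expected supremum at
most $\nu/(2\sigma)$.
\item \emph{The renewal theorem for regenerative sequences}~\cite[Ch.~VI]{Asm}.
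Suppose that a nonnegative sequence consists of i.i.d.\ cycles whose length is
aperiodic, and that the length and the sum of a cycle have finite means. Then the
expectation of the $i$th term converges to the mean sum divided by the mean
length.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Fix the phases, and first run the arrivals and the tables on the whole time axis.
At the end we show that this is the steady state of the system started empty.

\emph{Step 1: the backlog of a vehicle.} Fix a vehicle. Let $x_{C,r}$ be the work
of cell $C$ issued at time $r\Delta$, and let $X_r=\sum_Cx_{C,r}$, summed over
the region of the vehicle. The time $Z_r$ from $r\Delta$ to the end of sweep $r$
obeys $Z_r=(Z_{r-1}-\Delta)^++X_r$. Following Loynes~\cite{Loynes}, we take the
solution
\begin{equation}\label{eq:loynes}
Z_r=\Delta+\sup_{l\le r}\sum_{i=l}^r(X_i-\Delta).
\end{equation}
The means $\E X_i$ have period $J$, and their average $\bar X$ is at most
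$\Delta-\sigma$ by Lemma~\ref{lem:balance}. Hence
\[
X_i-\Delta\le(X_i-\E X_i-\sigma)+(\E X_i-\bar X).
\]
Over any interval of indices, the second terms sum to at most
$\Omega:=\sum_{j=1}^J|\E X_j-\bar X|$.

Split the first terms according to $i$ modulo $J$. Distinct indices with the same
residue lie in distinct periods of every cell, so the corresponding $X_i$ are
i.i.d. Distinct cells are independent and work is nonnegative, so
\eqref{eq:moments} gives
\[
\sum_{j=1}^J\operatorname{Var}X_j\le\sum_C\sum_{j=1}^J\E x_{C,j}^2
\le\sum_C\E Y_C^2\le N^2y^2 .
\]
Applying Kingman's bound to each residue, we obtain for every $r$
\begin{equation}\label{eq:Z}
\E Z_r\le\Delta+\frac{N^2y^2}{2\sigma}+\Omega=\Delta+\frac{nvNy^2}2+\Omega .
\end{equation}

\emph{Step 2: the phases.} Let $e_{C,j}$ be the expected work of cell $C$ in step
$j$ of its period, with $j$ read modulo $J$. Then $\E X_j=\sum_Ce_{C,j+\phi_C}$.
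As a function of the random phases, this is a sum of independent terms. Its mean
is $\bar X$, and its variance is at most
$J^{-1}\sum_C\sum_{i=1}^Je_{C,i}^2\le N^2y^2/J$. The average of $\Omega$ over the
phases is therefore at most $Ny\sqrt J$.

\emph{Step 3: the backlog seen by a demand.} A demand released at time $r\Delta$
is completed within time $Z_r$, but $Z_r$ is correlated with its release. Fix one
period of one cell $C$, and define $Z'_r$ by~\eqref{eq:loynes} with the work of
that cell and period deleted. Then $Z'_r\le Z_r\le Z'_r+Y_C$, and $Z'_r$ is
independent of the demands of that cell and period. Let $\Theta_{C,r}$ be the
total priority of those among them that are released at time $r\Delta$.
By~\eqref{eq:moments},
\[
\E\sum_r\Theta_{C,r}Z_r\le\sum_r\E\Theta_{C,r}\,\E Z'_r+\E[\Theta_CY_C]
\le\E\Theta_C\,\Big(\sup_r\E Z_r+y\Big).
\]
The numbers $\E\Theta_C$ do not depend on the phases, and their sum over all
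cells is $\Lambda J\Delta\sum_\alpha c_\alpha$. Sum over the cells of all
vehicles, divide by $\Lambda J\Delta$, and average over the phases. With
\eqref{eq:Z}, Step~2 and~\eqref{eq:c2}, this gives
\[
\sum_\alpha c_\alpha R_\alpha\le\Delta+\frac{nvNy^2}2+Ny\sqrt J+y\le2\Delta .
\]
Every demand is released within time $J\Delta$. So every class has a finite mean
delay, for each of the finitely many choices of phases.

\emph{Step 4: regeneration.} Fix the phases again. Let $B_p$ be the event that,
just before time $pJ\Delta$, no demand is outstanding and all earlier sweeps are
finished. Its probability does not depend on $p$, and it is positive. Indeed, the
backlogs are almost surely finite. If arrivals stop, all held demands are
released within $J$ rounds, and each later sweep takes time at most
$4NJ/v<\Delta$, by~\eqref{eq:c2}. A long enough interval without arrivals
therefore produces one of the events $B_p$.

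The event $B_0$ depends only on the past. Conditioned on it, the future is that of
the system started empty, and the times $pJ\Delta$ at which $B_p$ occurs cut it
into i.i.d.\ cycles. The two-sided system is stationary and ergodic under shifts
by $J\Delta$. By Kac's formula, the expected number of $\alpha$-demands in a cycle
and their expected total delay equal the corresponding means for an interval of
length $J\Delta$, divided by $\mathbb P(B_0)$. Both are finite. A cycle contains
exactly one $\alpha$-demand with positive probability, which gives aperiodicity.
By the renewal theorem, $\E D_\alpha(i)$ converges to the mean delay of class
$\alpha$ in the two-sided system.

Finally, by periodicity, the expected number of demands outstanding at any time in
the two-sided system is at most $\E\sum_i(1+d_i/(J\Delta))<\infty$. Here $i$ runs
over the arrivals in $(0,J\Delta]$, and $d_i$ is the delay of $i$. Dividing by
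$\mathbb P(B_0)$ bounds the same quantity for the system started empty, so the
policy is stable.
\end{proof}

\end{document}
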